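# How Many Targets Does the No-Free-Lunch Theorem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wolpert's no-free-lunch theorem averages over all $r^n$ functions from $n$ inputs to $r$ labels. For homogeneous losses, it concludes that every learning algorithm has the same distribution of off-training-set error. This paper finds how few targets give that conclusion within a tolerance $\varepsilon$, for $m$ iid training inputs and fixed $r$. For every sampling distribution, a number of targets independent of $n$ suffices. Put $\sigma^2=\varepsilon(1-\varepsilon)m$ and $\ell=\ln((1-\varepsilon)m/\varepsilon)$. If no input has probability above $\varepsilon^2/m^2$, then as $\ell\to\infty$ the least number $N$ of targets, over all priors, obeys
$$\log_r N=(1-\varepsilon)m+\Theta(\ell+\sigma\sqrt\ell).$$
The second term is asymptotic to $\sigma\sqrt\ell$ when $\sigma^2/\ell\to\infty$. It is asymptotic to $\log_r(1/\varepsilon)$ when $\sigma^2/\ell\to0$ and $r$ is a prime power. For such $r$, if $\varepsilon=(r^m-1)/(r^k-1)$ and $m\varepsilon\to0$, a space of $r^k$ linear functions is optimal within a factor $1+o(1)$. As a consequence, for $k\to\infty$ and $m/k$ bounded below by a constant above 1, the largest possible Bayes error with $2^k$ binary targets is $[k-(1+o(1))\sqrt{k(1-k/m)\ln k}\,]/(2m)$.

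*"Now where is that process of reasoning which, from one instance, draws a conclusion, so different from that which it infers from a hundred instances that are nowise different from that single one?"* David Hume, *An Enquiry Concerning Human Understanding*, Section IV.

## INTRODUCTION

The no-free-lunch (nfl) theorems [Wolpert 1995, 1996; see also Schaffer 1994] say that learning algorithms cannot be told apart by their off-training-set (OTS) error, once that error is averaged over all targets. A standard objection is that this average describes a world with no regularities at all [Sterkenburg and Grünwald 2021]. It takes $n$ symbols to specify a typical target, and $n$ is usually enormous.

How much of that irregularity does the theorem need? Could a small family of targets, fully known to the learner, defeat it nearly as well? If so, what is the smallest such family?

This paper answers these questions for single-valued targets, the setting of theorems 5 and 6 of [Wolpert 1995]. (With stochastic targets the count is trivial, since one target that emits uniform labels is enough.)

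Section 1 defines the tolerance with which a prior satisfies the nfl conclusion. Section 2 proves the nfl theorem for small families and gives the optimal size. Section 3 sets up the lower bounds, which apply to every prior. Section 4 treats zero-one loss on its own, and derives the second-order term in the error bound for finite classes. Section 5 lists what remains open. The longer proofs are in the appendices.

The reduction in size requires a positive tolerance. If every input can be sampled, tolerance zero forces any $m+1$ labels to be independent. The number of targets must then grow with $n$ [Rao 1947].

Several earlier results bear on the question.

- Priors that give an exact nfl theorem have been characterized for search [Igel and Toussaint 2004].
- Almost independent families [Naor and Naor 1993] give approximate statements with a size that grows slowly with $n$.
- The estimate behind the leftover hash lemma [Impagliazzo et al. 1989] gives $N=O(r^m/\varepsilon^2)$. The folklore argument that linear functions are hard to predict gives $N=O(r^m/\varepsilon)$ for prime powers $r$.
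- The closest lower bound is the information-gain argument of [Haussler et al. 1994], which yields $\log_2N\ge(1-\varepsilon)m$ for binary labels.

The construction below combines linear functions with a region of fixed labels, a device familiar from [Ehrenfeucht et al. 1989]. The main contribution is the lower bounds beyond the first term, and the fact that they match the construction. To my knowledge these are new.

## 1. OFF-TRAINING-SET ERROR WITH A TOLERANCE

1) The input space $X$ and output space $Y$ are finite, with $n$ and $r\ge2$ elements. The number $r$ is fixed, and implied constants may depend on it. A target is a function $\phi:X\to Y$. The *size* of a prior $w$ is the number of targets to which it gives positive probability.

2) The training set $d$ has $m\ge1$ examples. Its inputs $d_X$ are iid from a sampling distribution $\pi$, independently of $\phi$. The test input $q$ is drawn from $\pi$ conditioned on $q\notin d_X$. We assume that $\pi$ is supported on more than $m$ points.

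3) As in [Wolpert 1995], a likelihood is *vertical* if $P(d\mid\phi)$ depends only on the values of $\phi$ on $d_X$. Test noise turns $\phi(q)$ into a test label $y_f$. It is *homogeneous* if it preserves the uniform distribution on $Y$.

4) An algorithm's guess $y_h$ incurs the cost $c=L(y_h,y_f)$. The loss is *homogeneous* if the number $\Lambda(c)$ of labels $y_f$ giving cost $c$ is the same for every $y_h$. Wolpert's conclusion is that $c$ has distribution $\Lambda/r$.

5) Write TV for total variation distance. The *bias* of a distribution $p$ on $Y$ is
$$b(p)=\frac{\mathrm{TV}(p,\text{uniform})}{1-1/r}.$$
It is convex, equals 0 at the uniform distribution, and equals 1 at point masses.

6) Let $p$ be the posterior distribution of $\phi(q)$ given $q$ and a noise-free $d$. The *lunch* of the prior is $\mathrm{lunch}(w)=E\,b(p)$.

The lunch measures exactly how far Wolpert's conclusion can fail.

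**Lemma 1** For inputs as in (2), any vertical likelihood, homogeneous loss, homogeneous test noise and any learning algorithm,
$$E\ \mathrm{TV}\big(P(c\mid d,q),\Lambda/r\big)\le(1-1/r)\,\mathrm{lunch}(w).$$
Equality holds for some such choice. The upper bound also holds with $P(c\mid d)$ or $P(c\mid m)$ in place of $P(c\mid d,q)$.

**Proof.** Condition on $d$, $q$ and the values of $\phi$ on $d_X$. By verticality, $\phi(q)$ has the distribution $p$ of (6), and it is independent of the guess. For each guess, the test noise followed by the loss is a Markov kernel taking the uniform distribution to $\Lambda/r$. Such a kernel cannot increase TV. Convexity of TV then removes any unwanted conditioning.

For equality, use no noise, a constant guess, and the loss $y_f-y_h \bmod r$. QED.

For $r=2$, the least expected OTS zero-one error on noise-free data is $(1-\mathrm{lunch}(w))/2$.

For $0<\varepsilon<1$, let $N(m,\varepsilon)$ be the least size of a prior with lunch at most $\varepsilon$. The dependence on $\pi$ is left implicit. Call $\pi$ *diffuse* if $\max_x\pi(x)\le\varepsilon^2/m^2$.

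## 2. THE NFL THEOREMS FOR SMALL FAMILIES OF TARGETS

### i) Averaging over $r^k$ targets

Factor $r=r_1\cdots r_\omega$ into powers of distinct primes, and identify $Y$ with the product of the fields $\mathbb F_{r_i}$. Fix $k\ge1$ and $\mu\in[0,1]$.

Declare each input *idle* with probability $\mu$, independently. For idle $x$, put $v_i(x)=0$ for every $i$. For the other inputs, choose the $v_i(x)$ independently and uniformly among the nonzero vectors of $\mathbb F_{r_i}^k$. Consider the targets
$$\phi_z(x)=\big(z_i\cdot v_i(x)\big)_{i\le\omega},\qquad z_i\in\mathbb F_{r_i}^k.$$
The map $z\mapsto\phi_z$ is a homomorphism. So a uniform $z$ gives the uniform prior on a set of at most $r^k$ targets.

Suppose that for every $i$ the vector $v_i(q)$ lies outside the span of $v_i(d_X)$. Then $\phi(q)$ is uniform given $d$, and its bias is zero.

Fix $d_X$ and $q\notin d_X$. The number of distinct non-idle inputs in $d_X$ is stochastically at most $J\sim\mathrm{Binomial}(m,1-\mu)$. If that number is $j$ and $q$ is not idle, then $v_i(q)$ lies in the span with probability at most
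$$\min\Big\{1,\frac{r_i^j-1}{r_i^k-1}\Big\}\le r_i^{\,j-k}.$$
Some outcome of the construction has lunch no larger than the average. This proves the following.

**Theorem 1** For every $X$, $\pi$, $m$, $k$ and $\mu$, there is a set of at most $r^k$ targets whose uniform prior has
$$\mathrm{lunch}\le\mu+(1-\mu)\,E\min\Big\{1,\sum_i r_i^{\,J-k}\Big\},\qquad J\sim\mathrm{Binomial}(m,1-\mu).$$
If $r$ is a prime power, there is also such a set with lunch at most $(r^m-1)/(r^k-1)$.

By lemma (1), one set serves for all algorithms, homogeneous losses and noise processes at once.

### ii) The least number of targets

Throughout, write
$$\sigma^2=\varepsilon(1-\varepsilon)m,\qquad \ell=\ln\frac{(1-\varepsilon)m}{\varepsilon}.$$

**Theorem 2** Let $\pi$ be diffuse, and define $\Delta$ by $\log_rN(m,\varepsilon)=(1-\varepsilon)m+\Delta$. Along any sequence with $\ell\to\infty$:

(a) if $\sigma^2/\ell\to\infty$, then $\Delta=(1+o(1))\,\sigma\sqrt\ell$;

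(b) if $\sigma^2/\ell\to0$ and $r$ is a prime power, then $\Delta=(1+o(1))\log_r(1/\varepsilon)$;

(c) in all cases, $\Delta=\Theta(\ell+\sigma\sqrt\ell)$.

The upper bounds hold for every $\pi$, and are attained by uniform priors.

For small tolerances one can estimate $N$ itself.

**Theorem 3** As $\varepsilon\to0$, uniformly over $m\ge1$ and diffuse $\pi$,
$$N(m,\varepsilon)\ge(1-o(1))\,r^{-\varepsilon m}\,\frac{r^m-1}{\varepsilon}.$$
Consequently, if $r$ is a prime power and $m\varepsilon\to0$, then $N(m,\varepsilon)=\Theta(r^m/\varepsilon)$. If in addition $\varepsilon=(r^m-1)/(r^k-1)$ for an integer $k$, then $N(m,\varepsilon)=(1-o(1))r^k$.

The inequality is proved in appendix A. The two consequences follow from it and the last sentence of theorem (1).

**Proof of theorem (2).** The lower bound in (a) is proved in appendix B. For the upper bound, Bernstein's inequality says that $J$ exceeds
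$$J^*=(1-\mu)m+\sqrt{2m\mu(1-\mu)z}+z \tag{2.1}$$
with probability at most $e^{-z}$. Choose
$$\mu=\varepsilon-\sigma/m,\qquad z=\ell/2+\ln4,\qquad k=\lceil J^*+\log_2(\omega e^z)\rceil.$$
Since $\sigma\to\infty$, we have $\mu\sim\varepsilon$ and $1-\mu\sim1-\varepsilon$. Theorem (1) eventually gives
$$\mathrm{lunch}\le\mu+2(1-\mu)e^{-z}\le\mu+(1-\varepsilon)e^{-\ell/2}=\varepsilon.$$
Moreover $k-(1-\varepsilon)m=\sigma+(1+o(1))\sigma\sqrt\ell+O(\ell)$. This proves (a).

Next suppose $\sigma^2=O(\ell)$. The identity $\ell=\ln\sigma^2+2\ln(1/\varepsilon)$ shows that $\varepsilon\to0$ and $\ell=O(\ln(1/\varepsilon))$. Since $m\ge1$, also $\ln(1/\varepsilon)=O(\ell)$. Theorem (3), and theorem (1) with $\mu=0$, give
$$\log_r(1/\varepsilon)-O(1)\le\Delta\le\varepsilon m+\log_{r_1}(\omega/\varepsilon)+1,$$
where $r_1$ is the smallest $r_i$. As $\varepsilon m\sim\sigma^2$, this proves (b), and gives $\Delta=\Theta(\ell)$ whenever $\sigma^2=O(\ell)$.

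Every sequence has a subsequence on which $\sigma^2/\ell$ is bounded or tends to infinity, so (c) follows. QED.

### iii) Examples

**Example 1:** The textbook nfl argument uses $2^{2m}$ binary targets to force expected error $1/4$ [Shalev-Shwartz and Ben-David 2014, section 5.1]. For diffuse $\pi$, the least number that forces OTS error $1/4$ is
$$2^{\,m/2+(1/2+o(1))\sqrt{m\ln m}}.$$

**Example 2:** Let $r$ be a prime power and $\varepsilon=m^{-2}$. Then $O(m^2r^m)$ targets suffice, however large $n$ is. For diffuse $\pi$, no prior improves this order.

## 3. LOWER BOUNDS FOR ARBITRARY PRIORS

For the lower bounds it is convenient to let the test input be iid too. Fix a prior of size $N$. Let $d^j$ be the first $j$ noise-free examples. Let $p_j$ be the posterior distribution, given $d^j$, of the label at an independent input from $\pi$. Put
$$\varepsilon_j=E\,b(p_j),\qquad H_j=E\,H(p_j),$$
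where $H$ is entropy. Entropies and unmarked logarithms have base $r$ unless another base is specified.

At a fixed input the posteriors form a martingale. Hence $\varepsilon_j$ is nondecreasing and $H_j$ is nonincreasing. An iid test input falls in $d_X$ with probability at most $m\max\pi$. So if $\pi$ is diffuse and the lunch is at most $\varepsilon$, then
$$\varepsilon_m\le\varepsilon':=\varepsilon+\varepsilon^2/m. \tag{3.1}$$

The first tool is a stable form of the sharp reverse Pinsker inequality. The chord argument in its proof is standard [Binette 2019].

**Lemma 2** There is a constant $C$ such that, for all $p$,
$$\min\{H(p),1-H(p)\}\le C\,\big(H(p)-1+b(p)\big).$$
In particular $H(p)\ge1-b(p)$.

**Proof.** The function $\psi(t)=t\ln t-t+1$ is strictly convex, and $(1-H(p))\ln r=r^{-1}\sum_y\psi(rp_y)$. Bounding $\psi$ by its chords on $[0,1]$ and $[1,r]$ gives
$$(1-H(p))\ln r\le\mathrm{TV}(p,\text{uniform})\Big(1+\frac{\psi(r)}{r-1}\Big)=b(p)\ln r.$$
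Equality requires every $rp_y$ to lie in $\{0,1,r\}$. So $G=H-1+b$ is positive except at the uniform distribution and the point masses.

Near the uniform distribution $1-H=O(b^2)$, so $G\ge1-H$. Near a point mass, let $t$ be the mass on the other labels. Then $1-b=t/(1-1/r)$ and $H\ge t\log(1/t)$, so $G\ge H/2$. Compactness handles all remaining $p$. QED.

Write $N(d)$ for the size of the posterior given $d$.

**Lemma 3** For every $j$, and in any base, $\ \log N\ge\sum_{i<j}H_i+E\log N(d^j)$.

**Proof.** Fix the inputs, and let $P(d^j)$ be the probability of the observed labels. By Jensen's inequality,
$$E\log\frac{N(d^j)}{P(d^j)}\le\log\sum_{\text{labels}}N(d^j)=\log N.$$
Average over the inputs and apply the chain rule for entropy. QED.

These lemmas give the first-order bound $\log N\ge(1-\varepsilon_m)m$. Two further effects determine the second term.

First, a small posterior cannot make the labels at two random inputs nearly independent. So many targets must survive the training set (appendix A).

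Second, a prior near the first-order bound must split the inputs into almost determined ones and almost uniform ones. The number of training inputs of the second kind fluctuates. The prior needs enough targets for all but the rarest upward fluctuations (appendix B).

## 4. ZERO-ONE LOSS AND COMPUTATIONAL LEARNING THEORY

### i) Zero-one loss on its own

For $r>2$, bounding the accuracy of the best algorithm is weaker than bounding the lunch. The same method solves this version too.

**Theorem 4** Fix an integer $1\le\rho<r$ and $\varepsilon\in(0,1)$. Let $N'$ be the least size of a prior under which no algorithm, trained and tested without noise, has expected OTS accuracy above $\varepsilon/\rho+(1-\varepsilon)/(\rho+1)$. For diffuse $\pi$, as $m\to\infty$,
$$\ln N'=m\big[\varepsilon\ln\rho+(1-\varepsilon)\ln(\rho+1)\big]+(1+o(1))\ln(1+1/\rho)\sqrt{\varepsilon(1-\varepsilon)m\ln m}.$$

This covers every fixed accuracy in $(1/r,1)$ that is not the reciprocal of an integer. The coefficient of $m$ is the entropy bound of [Feder and Merhav 1994]. The proof is in appendix C.

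### ii) The error bound for finite classes

Let $r=2$. Let $e(k,m)$ be the supremum of the Bayes-optimal expected iid zero-one error after $m$ noise-free examples. The supremum is over all finite $X$, all $\pi$, and all priors of size at most $2^k$. The argument of [Haussler et al. 1994] gives $e(k,m)\le k/(2m)$.

**Corollary 1** Let $k\to\infty$, with $m/k$ bounded below by a constant greater than 1. Then
$$e(k,m)=\frac{k-(1+o(1))\sqrt{k(1-k/m)\ln k}}{2m}.$$

**Proof.** The error in question is $(1-\varepsilon_m)/2$. Put $T=\sqrt{k(1-k/m)\ln k}$, fix $\kappa\in(0,1)$, and define $\varepsilon$ by $(1-\varepsilon)m=k-(1\pm\kappa)T$. For either sign, $\ell\to\infty$, $\sigma^2/\ell\to\infty$ and $\sigma\sqrt\ell\sim T$.

With the minus sign, apply proposition (1) of appendix B, which holds for every $\pi$. It shows that $\varepsilon_m\le\varepsilon$ requires more than $2^k$ targets.

With the plus sign, theorem (2a) gives at most $2^k$ targets with lunch at most $\varepsilon$. For uniform $\pi$ these have $\varepsilon_m\le\varepsilon+m/n$, and $n$ may be arbitrarily large. Finally let $\kappa\to0$. QED.

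## 5. CONCLUSIONS AND FUTURE WORK

At any positive tolerance, the number of targets needed for the nfl conclusion is bounded independently of the size of the input space. For diffuse sampling, this paper finds its logarithm to second order, with the exact constant in two regimes. The following questions are not settled here.

1) Find the constant in $\Delta$ when $\sigma^2$ and $\ell$ have the same order.

2) Decide whether theorem (2b) holds when $r$ is not a prime power. Its lower bound holds for every $r$.

3) For prime powers $r$ and $m\varepsilon\to0$, find the constant in $N(m,\varepsilon)$ at the tolerances between those singled out in theorem (3).

4) Find the optimal size for a given noise process, or for sampling distributions that are not diffuse. The upper bounds of section 2 still apply there.

## APPENDIX A. PROOF OF THEOREM (3)

We first treat a bounded number of examples. Inequality (A.1) below is of the type introduced in [Welch 1974].

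**Lemma 4** For a prior of size $M$ and any $j\ge1$,
$$M\varepsilon_j\ge(r^j-1)\,\theta_j(\varepsilon_j),\qquad\text{where }\theta_j(t)=\max\{r^{-j},\,1-r^{3j+2}t^{1/4}\}.$$

**Proof.** Let $x_1,\dots,x_j,q$ be iid inputs. Let $P(y)$ be the probability of the label vector $y$ at $x=(x_1,\dots,x_j)$. Put $\chi(y)=r\sum_{y'}p(y')^2-1\ge0$, where $p$ is the posterior at $q$ given $y$. Define
$$\beta=E\sum_yP(y)\chi(y),\qquad \tilde\beta=E\sum_yr^jP(y)^2\chi(y).$$
Since $\chi\le r\max p-1\le(r-1)b(p)$, we have $\beta\le(r-1)\varepsilon_j$. Also $\tilde\beta\le r^j\beta$.

Draw two independent targets from the prior. Let $\alpha$ be $r$ times the $\pi$-measure of the set where they agree. Expanding the squares gives
$$\tilde\beta=E\,\alpha^j(\alpha-1)=E(\alpha^j-1)(\alpha-1)+E(\alpha-1).$$
The last term is nonnegative, because two iid labels agree with probability at least $1/r$. The product $(\alpha^j-1)(\alpha-1)$ is always nonnegative. The two targets coincide, so that $\alpha=r$, with probability at least $1/M$. Therefore
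$$\tilde\beta\ge(r^j-1)(r-1)/M. \tag{A.1}$$
This proves the lemma with the factor $r^{-j}$.

For the other factor, we show that $\beta$ is almost as large as $\tilde\beta$. Identify $Y$ with $\mathbb Z_r$ and let $\zeta$ be a primitive $r$th root of unity. In $L^2(w)$ consider the unit vectors
$$g_{a,q}(\phi)=\zeta^{a\phi(q)},\qquad e_u(\phi)=\zeta^{-u\cdot\phi(x)},\qquad a\in\mathbb Z_r,\ u\in\mathbb Z_r^j.$$
Put $Z(u,a)=\langle g_{a,q},e_u\rangle$. Let $\Pi$ be the orthogonal projection onto functions of $\phi(x)$. By Parseval's identity,
$$\tilde\beta=\sum_{a\ne0}\sum_uE|Z(u,a)|^2,\qquad\beta=\sum_{a\ne0}E\|\Pi g_{a,q}\|^2.$$
The $j+1$ inputs are exchangeable, so $E|Z(u,a)|^2\le\tilde\beta$ whenever $(u,a)\ne(0,0)$.

For $F$ in the range of $\Pi$ we have $\|\Pi g\|^2\ge2\,\mathrm{Re}\langle g,F\rangle-\|F\|^2$. Taking $F=\sum_uZ(u,a)e_u$ gives
$$\|\Pi g_{a,q}\|^2\ge\sum_u|Z(u,a)|^2-\sum_{u\ne u'}|Z(u,a)\,Z(u',a)\,Z(u'-u,0)|. \tag{A.2}$$

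Fix $a\neq0$. The positive operator $E_q\,g_{a,q}g_{a,q}^*$ has squared Hilbert–Schmidt norm $E|\langle g_{a,q},g_{a,x_1}\rangle|^2\le\tilde\beta$. Its operator norm is therefore at most $\tilde\beta^{1/2}$. Thus $E_q|Z(u,a)|^2\le\tilde\beta^{1/2}$ for every fixed $x$.

The coefficient $Z(u'-u,0)$ does not involve $q$. So for $u\ne u'$,
$$E|Z(u,a)\,Z(u'-u,0)|^2\le\tilde\beta^{3/2}.$$
By Cauchy–Schwarz, each triple product in (A.2) has mean at most $\tilde\beta^{5/4}$. Summing gives
$$\beta\ge\tilde\beta\,(1-r^{2j+1}\tilde\beta^{1/4})\ge\tilde\beta\,(1-r^{3j+2}\varepsilon_j^{1/4}),$$
where we used $\tilde\beta\le r^{j+1}\varepsilon_j$. If the last bracket is positive, combine this with (A.1) and $\beta\le(r-1)\varepsilon_j$. Otherwise there is nothing more to prove. QED.

Now take a prior of size $N$ satisfying (3.1). Fix $j_0$ and put $j=\min(m,j_0)$. Let $\eta$ be the value of $\varepsilon_j$ computed for the posterior given $d^{m-j}$. Then $E\eta=\varepsilon_m\le\varepsilon'$.

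Apply lemma (4) to that posterior. Together with lemmas (2) and (3), this gives
$$\log N\ge(m-j)(1-\varepsilon')+\log(r^j-1)+E\log(1/\eta)+E\log\theta_j(\eta).$$
By Jensen's inequality, $E\log(1/\eta)\ge\log(1/\varepsilon')$. The function $\log\theta_j$ is bounded and continuous, and vanishes at 0. So the last term tends to zero with $\varepsilon$, uniformly for $j\le j_0$.

Finally, $\varepsilon'/\varepsilon\to1$ and $m(\varepsilon'-\varepsilon)\to0$. Hence
$$N\ge(1-o(1))(1-r^{-j_0})\,r^{-\varepsilon m}(r^m-1)/\varepsilon.$$
Since $j_0$ is arbitrary, the theorem follows. QED.

## APPENDIX B. THE LOWER BOUND IN THEOREM (2a)

The result is stated in a form that also covers theorem (4). Let $b$ be a fixed convex function on the distributions on $Y$, and define $\varepsilon_j$ from it as in section 3. Take entropies and logarithms in a fixed base greater than 1. Assume there are constants $A\ge0$ and $C>0$ with
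$$\mathrm{dist}\big(H(p)-A,\{0,1\}\big)\le C\,\big(H(p)-A-1+b(p)\big)\quad\text{for all }p. \tag{B.1}$$

**Proposition 1** Suppose that either the base is $r$ and $A=0$, or $\varepsilon$ is fixed. Let $\ell\to\infty$ and $\sigma^2/\ell\to\infty$. Then for any $\pi$, every prior of size $N$ with $\varepsilon_m\le\varepsilon$ satisfies
$$\log N\ge(A+1-\varepsilon)m+(1-o(1))\sigma\sqrt\ell.$$

For theorem (2a), lemma (2) supplies (B.1) with $A=0$, and we use the $\varepsilon'$ of (3.1). Replacing $\varepsilon$ by $\varepsilon'$ changes the first term by at most 1, and the second by a factor $1+o(1)$.

**Proof.** Put $\Delta=\log N-(A+1-\varepsilon)m$. We may assume $\Delta\le\sigma\sqrt\ell$. Write
$$\nu=\varepsilon(1-\varepsilon),\qquad\tau=\sigma\sqrt\ell/m,$$
so that $\tau=o(\nu)$. We have
$$\Delta=\Big[\log N-\sum_{j<m}H_j\Big]+\sum_{j<m}(H_j-H_m)+m\,(H_m-A-1+\varepsilon). \tag{B.2}$$
The three terms are nonnegative, by lemma (3), monotonicity and (B.1) respectively. We show that the first is at least $(1-o(1))\sigma\sqrt\ell$.

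*Step 1: a short prefix splits the inputs into two kinds.* Let
$$\delta=\max\{\sqrt{\tau/\nu},\,1/\ell\},\qquad t=\lceil\delta m\rceil,\qquad s=m-t.$$
Then $t=o(m)$, $\tau/\delta=o(\nu)$ and $\tau/\delta\le\tau\ell$. From (B.2),
$$H_t-H_m\le\tau/\delta,\qquad 0\le H_t-(A+1-\varepsilon)\le2\tau/\delta. \tag{B.3}$$

Condition on $D=d^t$, and let $H_j(D)$ be the conditional version of $H_j$ for $j\ge t$. Call an input *closed* if its label has entropy below $A+\frac12$ given $D$, and *open* otherwise. Define three functions of $D$:

- $\theta$ is the $\pi$-measure of the closed inputs;
- $\xi$ is the $\pi$-average distance of a label's entropy from $\{A,A+1\}$;
- $\gamma=H_t(D)-H_m(D)\ge0$.

Since $\varepsilon_t\le\varepsilon$, (B.1) and (B.3) give $E\xi=o(\nu)$. Also $E\gamma\le\tau/\delta$. Because $|H_t(D)-(A+1-\theta)|\le\xi$, we get $E\theta=\varepsilon+o(\nu)$.

*Step 2: $\theta$ is concentrated.* Let $F(D)=\sum_{t\le j<m}H_j(D)$ be the expected entropy of the remaining $s$ labels. Then
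$$s\,(A+1-\theta-\xi-\gamma)\le F(D)\le\log N(D). \tag{B.4}$$
We claim that $E(\varepsilon-\theta)_+=o(\nu)$.

Suppose first that $\varepsilon$ is fixed, or that $A=0$ and $\varepsilon\ge1/2$. Then $A+1-\varepsilon=O(\nu)$. Using $N(D)\le N$ in (B.4),
$$s(\varepsilon-\theta)\le(A+1-\varepsilon)t+\Delta+s(\xi+\gamma).$$
The right side is nonnegative and has mean $o(\nu m)$, as required.

In the remaining case the base is $r$, $A=0$ and $\varepsilon<1/2$. With $P(D)$ as in lemma (3), put
$$U=\frac{N(D)}{N\,P(D)},\qquad V=\log\big(r^tP(D)\big).$$
Then $\log N(D)=\log N-t+\log U+V$, and (B.4) gives
$$s(\varepsilon-\theta)\le\Delta+s(\xi+\gamma)+(\log U)_++V_+.$$
Here $EU=1$, $Er^{-V}\le1$, and $EV=t-\sum_{j<t}H_j\le\varepsilon t$. Since $(\log z)_+\le2z$, it follows that $E(\log U)_+\le2$ and $EV_+\le\varepsilon t+2$. The right side again has mean $o(\nu m)$, which proves the claim.

The claim and step 1 give $E|\theta-\varepsilon|=o(\nu)$. By Markov's inequality, with probability $1-o(1)$ the prefix satisfies
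$$|\theta-\varepsilon|+\xi=o(\nu),\qquad\gamma\le\tau\ell^2. \tag{B.5}$$
Fix such a $D$. The estimates that follow are uniform over these prefixes.

*Step 3: replacing closed inputs by open ones.* Let $a_1$ and $a_0$ be the average entropies of the label of an open and of a closed input. By (B.5), $a_1-a_0=1+o(1)$.

Draw $i$ open and $s-i$ closed inputs independently, from the corresponding conditional distributions of $\pi$. Let $F_i$ be the expected joint entropy of their labels given $D$. Then $F_i\le\log N(D)$, and
$$F(D)=E\,F_J,\qquad J\sim\mathrm{Binomial}(s,1-\theta).$$

Let $g_i\ge0$ be the expected mutual information between these $s$ labels and the label of one more open input. The quantity $\gamma$ is the expected mutual information when all $s+1$ inputs are drawn from $\pi$. Discarding the contribution of a closed last input gives
$$(1-\theta)\,E\,g_J\le\gamma. \tag{B.6}$$

Adding an open input raises the expected entropy by $a_1-g_i$. Deleting a closed input then lowers it by at most $a_0$. Hence, for $i<s$,
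$$F_{i+1}-F_i\ge a_1-a_0-g_i. \tag{B.7}$$

*Step 4: following the binomial into its tail.* Fix $\kappa\in(0,\frac12)$. Let $I$ be the set of integers within $(1-\kappa)\sigma\sqrt\ell$ of $EJ$. By (B.5), $\mathrm{Var}\,J\sim\sigma^2$. Since $\sigma\sqrt\ell=o(\sigma^2)$, the set $I$ lies in $[1,s-1]$. On $I$ we have $i\sim s(1-\theta)$ and $s-i\sim s\theta$.

Stirling's formula gives, uniformly on $I$,
$$P(J=i)\ge\sqrt{\frac{s}{8i(s-i)}}\ e^{-s\,\mathrm{KL}(i/s\,\|\,1-\theta)}\ge\sigma^{-1}e^{-(1-\kappa)^2\ell/2-o(\ell)}.$$
Here KL is binary relative entropy in nats, expanded to second order. Next, $\tau/(1-\varepsilon)=\sqrt\ell\,e^{-\ell/2}$. So (B.5) and (B.6) give
$$\sum_{i\in I}g_i\le\frac{\gamma}{(1-\theta)\min_{i\in I}P(J=i)}\le\sigma\,e^{-[1-(1-\kappa)^2]\ell/2+o(\ell)}=o(\sigma).$$

Let $R=\lfloor(1-2\kappa)\sigma\sqrt\ell\rfloor$. If $|i-EJ|\le\kappa\sigma\sqrt\ell$, then $i,\dots,i+R$ all belong to $I$. Summing (B.7),
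$$\log N(D)-F_i\ge F_{i+R}-F_i\ge(1-2\kappa-o(1))\sigma\sqrt\ell.$$
By Chebyshev's inequality, $J$ is such an $i$ with probability $1-o(1)$. For every other $i$ the left side is nonnegative. Therefore
$$\log N(D)-F(D)\ge(1-2\kappa-o(1))\sigma\sqrt\ell.$$

For prefixes that violate (B.5), this difference is still nonnegative. Lemma (3) with $j=t$ now gives
$$\log N-\sum_{j<m}H_j\ge E\big[\log N(D)-F(D)\big]\ge(1-2\kappa-o(1))\sigma\sqrt\ell.$$
Insert this in (B.2) and let $\kappa\to0$. QED.

## APPENDIX C. PROOF OF THEOREM (4)

*Lower bound.* Use base $1+1/\rho$, and put
$$A=\log\rho,\qquad b(p)=\rho(\rho+1)\max_yp_y-\rho.$$
The hypothesis on accuracy says that the OTS expectation of $b$ is at most $\varepsilon$. Since $b$ is bounded and $\pi$ is diffuse, $\varepsilon_m\le\varepsilon+O(1/m)$.

The proof of proposition (1) uses a fixed $\varepsilon$ only to keep $\nu$ bounded below. It therefore applies with $\varepsilon+O(1/m)$ as well, and it remains to verify (B.1).

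Let $G=H-A-1+b$. Sort $p$ in decreasing order, and write it as a mixture $\sum_jc_ju_j$, where $u_j$ is uniform on the first $j$ labels. Then $\max p=\sum_jc_j/j$, so
$$G(p)=\Big[H(p)-\sum_jc_j\log j\Big]+\sum_jc_jG(u_j).$$
As a function of $1/j$, $G(u_j)$ is strictly convex, and it vanishes at $j=\rho$ and $j=\rho+1$. So it is positive at all other integers $j$.

The bracket equals $\sum_jc_j\mathrm{KL}(u_j\|p)$, in the present base. Let $c_{j^*}$ be the largest weight. By Pinsker's inequality, the bracket is at least a positive constant times
$$\sum_{i,j}c_ic_j\|u_i-u_j\|_2^2,$$
and hence at least a positive constant times $1-c_{j^*}$.

If $j^*\notin\{\rho,\rho+1\}$, then $G(p)\ge G(u_{j^*})/r$ is bounded below. Otherwise $|H(p)-\log j^*|=O(G(p))$. In both cases (B.1) holds.

*Upper bound.* Give each input, independently, the alphabet $\{1,\dots,\rho\}$ with probability $\mu$, and $\{1,\dots,\rho+1\}$ otherwise. Draw $M$ independent targets with independent uniform labels from these alphabets. Let the prior be their empirical distribution.

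Fix the alphabets, $d_X$ and $q$. Let $K$ be the number of possible label patterns on $d_X\cup\{q\}$. The empirical distribution $P$ of these patterns has expected $\ell^1$ distance at most $\sqrt{K/M}$ from uniform. The best accuracy, $\sum_y\max_{y'}P(y,y')$, is 1-Lipschitz in that distance. Averaged over the construction, the best OTS accuracy is therefore at most
$$\frac\mu\rho+\frac{1-\mu}{\rho+1}+E\min\{2,\sqrt{K/M}\}.$$
Here $K$ is stochastically at most $r\rho^m(1+1/\rho)^J$, with $J\sim\mathrm{Binomial}(m,1-\mu)$.

Take $\mu=\varepsilon-m^{-1/2}$ and $z=\frac12\ln m+\ln(3r^2)$. With $J^*$ from (2.1), take
$$M=\big\lceil r\rho^m(1+1/\rho)^{J^*}e^{2z}\big\rceil.$$
The last expectation is then at most
$$3e^{-z}=\frac{m^{-1/2}}{r^2}\le(\varepsilon-\mu)\Big(\frac1\rho-\frac1{\rho+1}\Big).$$
So some outcome of the construction meets the required accuracy bound. Finally,
$$J^*=(1-\varepsilon)m+(1+o(1))\sqrt{\varepsilon(1-\varepsilon)m\ln m},$$
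which gives the stated value of $\ln M$. QED.
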